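\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\begin{document}
\title{Breaking Stackelberg Resilience\\ Using a Boycott}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a shorter proof of the theorem of Landis and Schwartzbach that the popsicle game, their model of miner extractable value, is not Stackelberg resilient for any $n\ge2$ vendors, discount factor $0\le d<1$ and tax rate $0\le\alpha<1$. Without commitments, the first vendor can always secure a profit. With commitments, the buyer can move first and refuse ever to pay that vendor. The proof needs no classification of equilibria, no side payment, and no contract that inspects another contract. The solution concept is subgame perfection. With real-valued prices, some contracts create subgames that have no subgame perfect equilibrium, and these subgames are necessarily exempt. On a sufficiently fine finite price grid, the same proof works with no exemption.
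\end{abstract}

\section{Introduction}
A miner who orders the trades on a decentralized exchange can profit at the expense of the traders~\cite{flash}. Landis and Schwartzbach~\cite{mev} model this \emph{miner extractable value} (MEV) by the \emph{popsicle game}, in which the miners of successive blocks are vendors competing for an impatient buyer. Their main theorem says that this game is not \emph{Stackelberg resilient}: if the players may deploy smart contracts in turn, then some order of deployment produces equilibrium utilities that cannot arise without contracts.

Their proof has two parts. It first classifies the equilibria of the game without contracts. It then gives the first vendor a contract with three branches, which reads the contracts of all other players, forces the rival vendors to charge the maximum price, and collects a side payment from the buyer. This suggests a question.

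\begin{quote}
\em Is there an attack on the popsicle game that can be verified just by looking at the leaves of the game tree?
\end{quote}

We show that there is, for all $n\ge2$, $0\le d<1$ and $0\le\alpha<1$ (\cref{thm:main}), with subgame perfection required in every subgame where it is attainable. The buyer commits first, and boycotts the first vendor unless the popsicle is free. That vendor then earns nothing at any leaf, and may as well give the popsicle away. The classification of equilibria is replaced by a single inequality (\cref{thm:vanilla}).

The argument is uniform in the parameters. This matters at the boundary: the classification in~\cite{mev} is stated only for $\alpha>0$, and at $d=\alpha=0$ the utilities of their attack already occur without contracts, when every vendor charges $1$ and the buyer takes the first popsicle. On the other hand, their attack carries an economic message beyond the statement of the theorem, namely that a leading miner can take the whole surplus. Our proof does not rederive that message, since our attack favors the user.

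\subsection{Related Work}
The game and the theorem are from~\cite{mev}. So is the observation behind \cref{thm:vanilla}, that a price below $1-d$ beats every later vendor. The model of contracts as cuts is due to Hall-Andersen and Schwartzbach~\cite{cuts}, and Stackelberg resilience to Landis and Schwartzbach~\cite{resilience}. Commitments made in a fixed order were studied earlier by Harrenstein, Brandt and Fischer~\cite{extortion}.

The idea that a buyer gains by binding themselves to refuse high prices is Schelling's~\cite{schelling}. Two-player threats of this kind are the introductory examples in~\cite{cuts,resilience}, and buyers lead the attack on auctions in~\cite{auctions}. Our check, which compares the worst leaf after complying with the best leaf after deviating, is in the spirit of obvious dominance~\cite{li}. What we add is that this elementary threat proves the theorem of~\cite{mev} on its entire range of parameters. We know of no earlier proof other than the one in~\cite{mev}.

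\section{The Scenario: Vendors and a Buyer}
Vendor $i$ stands for the miner of the $i$th upcoming block, and a popsicle for the execution of a trade. The discount factor $d$ measures the patience of the user. The tax rate $\alpha$ is the share of the price that is lost in extraction.

\subsection{Formal Model}
Fix $n\ge2$ and $d,\alpha\in[0,1)$. Prices and payments come from a set $A$. In~\cite{mev} this set is $A=[0,1]$. We also allow any finite $A\subseteq[0,1]$ that contains $0$ and some number in $(0,1-d)$.

The \emph{popsicle game} $G$ is played by the buyer, who has index $0$, and by the vendors $1,\dots,n$. The vendors simultaneously post prices $p_1,\dots,p_n\in A$. Having seen them, the buyer picks a vendor $i^*$ and a side payment $q\in A$. The utilities are
\[
u_0=(1-p_{i^*}-q)\,d^{\,i^*-1},\qquad u_{i^*}=(1-\alpha)\,p_{i^*}+q,
\]
where $d^0=1$, and every other vendor gets $0$. Players may randomize and maximize expected utility. In a \emph{subgame perfect equilibrium} (SPE) of $G$, the buyer responds optimally to every vector of prices, and no vendor gains by changing their price.

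\begin{theorem}[Vanilla Setting]\label{thm:vanilla}
For $n\ge2$ and $d,\alpha\in[0,1)$, every SPE of $G$ has $u_1>0$.
\end{theorem}
\begin{proof}
Suppose vendor 1 posts a price $p\in A$ with $0<p<1-d$. The buyer can get $1-p>d$ from vendor 1 and at most $d$ from anyone else, and so picks vendor 1. Hence vendor 1 can secure $(1-\alpha)\,p>0$. \qed
\end{proof}

\section{A Buyer's Stackelberg Attack}
We recall the model of~\cite{cuts}. A \emph{contract} for player $i$ in a game $H$ is a cut of the tree that keeps a nonempty set of moves at each information set of $i$. In the game $C^i(H)$, player $i$ publicly chooses a contract, and what remains of $H$ is then played. An \emph{expanded game} of $G$ is $C^{\pi(0)}(C^{\pi(1)}(\cdots C^{\pi(n)}(G)))$, where $\pi$ is any ordering of all the players. As in~\cite{mev}, this includes the buyer.

\begin{definition}[Stackelberg Resilience, \cite{mev,resilience}]\label{def:res}
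The game $G$ is \emph{Stackelberg resilient} if the utility vector of every equilibrium of every expanded game is also the utility vector of an equilibrium of $G$.
\end{definition}

Equilibrium here refers to subgame perfection~\cite{resilience}, and the proof in~\cite{mev} likewise compares its attack with the SPEs of $G$. One point needs care when $A=[0,1]$. A buyer who keeps only the moves with $i^*=1$ and $q>0$ has no best response. So no expanded game has an SPE in the literal sense, and any proof must exempt such subgames; they are not discussed in~\cite{mev}. We exempt as few as possible. Call a subgame \emph{solvable} if it has an SPE. An \emph{equilibrium} is a Nash equilibrium that induces a Nash equilibrium in every solvable subgame.

In $G$ this is just an SPE, because the buyer always has a best response. It is also just an SPE in the expanded games when $A$ is finite, because every finite game of perfect recall has an SPE in behavior strategies~\cite{selten}.

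\begin{theorem}[Main Result]\label{thm:main}
For $n\ge2$ vendors, any discount factor $0\le d<1$ and any tax rate $0\le\alpha<1$, the popsicle game is not Stackelberg resilient, with equilibrium as defined above.
\end{theorem}
\begin{proof}
Let the contracts be deployed in the order $0\to1\to\cdots\to n$, and let the first two be as follows.
\begin{quote}
\textbf{Buyer:} set $q=0$; pick vendor 1 if $p_1=0$, and vendor 2 otherwise.\\
\textbf{Vendor 1:} set $p_1=0$.
\end{quote}
In each maximal solvable subgame containing neither of these two moves, play an SPE. Everywhere else, play arbitrarily. Now look at the leaves.
\begin{enumerate}
\item Every leaf has $u_0\le1$.
\item After the first contract, every leaf has $u_1=0$.
\item After both contracts, every leaf has $(u_0,u_1,\dots,u_n)=(1,0,\dots,0)$.
\end{enumerate}
By (3), the profile yields $(1,0,\dots,0)$. The buyer cannot gain from a deviation by (1), vendor 1 cannot by (2), and no other vendor can by (3). This holds both in the whole game and in the subgame after the buyer's contract. All other solvable subgames are in equilibrium by construction. We thus have an equilibrium with $u_1=0$, and by \cref{thm:vanilla}, $G$ has none. \qed
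\end{proof}

The three facts about leaves hold whatever is played off the path, so the attack does not depend on how the unsolvable subgames are treated.

The indifference of vendor 1 can be removed with a small concession. Let $A$ be finite, and let the buyer commit to $q=0$ and to picking vendor 1 exactly when $p_1\le\varepsilon$, for some positive $\varepsilon\in A$. Then $\varepsilon$ is the only optimal price for vendor 1, so every SPE in the order above has $u_0\ge1-\varepsilon$. Since $u_0+u_1\le1$ at every leaf, it also has $u_1\le\varepsilon$. If $\varepsilon<(1-\alpha)\,p$ for a price $p$ as in the proof of \cref{thm:vanilla}, then \emph{no} SPE of this expanded game has the utilities of an SPE of $G$.

\begin{thebibliography}{9}
\bibitem{flash} Daian, P., Goldfeder, S., Kell, T., Li, Y., Zhao, X., Bentov, I., Breidenbach, L., Juels, A.: Flash Boys 2.0: Frontrunning in decentralized exchanges, miner extractable value, and consensus instability. In: IEEE Symposium on Security and Privacy, pp. 910--927 (2020)
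\bibitem{cuts} Hall-Andersen, M., Schwartzbach, N.I.: Game theory on the blockchain: A model for games with smart contracts. In: SAGT, pp. 156--170 (2021). arXiv:2107.04393
\bibitem{extortion} Harrenstein, P., Brandt, F., Fischer, F.: Commitment and extortion. In: AAMAS (2007)
\bibitem{auctions} Landis, D., Schwartzbach, N.I.: Stackelberg attacks on auctions and blockchain transaction fee mechanisms. In: ECAI (2023). arXiv:2305.02178
\bibitem{mev} Landis, D., Schwartzbach, N.I.: Optimal MEV extraction using absolute commitments. arXiv:2410.13624 (2024)
\bibitem{resilience} Landis, D., Schwartzbach, N.I.: Which games are unaffected by absolute commitments? In: AAMAS (2024). arXiv:2305.04373
\bibitem{li} Li, S.: Obviously strategy-proof mechanisms. American Economic Review \textbf{107}(11), 3257--3287 (2017)
\bibitem{schelling} Schelling, T.C.: An essay on bargaining. American Economic Review \textbf{46}(3), 281--306 (1956)
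\bibitem{selten} Selten, R.: Reexamination of the perfectness concept for equilibrium points in extensive games. International Journal of Game Theory \textbf{4}, 25--55 (1975)
\end{thebibliography}

\appendix
\section{Dropping Subgame Perfection}
Nothing above depends on this appendix. The word `equilibrium' is also used in~\cite{mev} for plain Nash equilibria, so one might read \cref{def:res} that way for both games. Under this reading the theorem fails at exactly one pair of parameters. At all others it follows from the same boycott with side payments.

\begin{proposition}
Let $A=[0,1]$, $n\ge2$ and $d,\alpha\in[0,1)$. If equilibrium means Nash equilibrium throughout \cref{def:res}, then $G$ is Stackelberg resilient if and only if $d=\alpha=0$.
\end{proposition}
\begin{proof}
In the first two cases we use the order $0\to1\to\cdots\to n$. The buyer deploys a contract $B(a,b)$, which sets $(i^*,q)=(1,a)$ if $p_1=0$ and $(i^*,q)=(2,b)$ otherwise. The vendors cut nothing and post $1$, except that after $B(a,b)$ vendor 1 posts the price given below. A buyer who deviates therefore gets at most $0$.
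\begin{enumerate}
\item Let $\alpha>0$. Use $B(1,0)$ and $p_1=0$. The utilities are $(0,1,0,\dots,0)$. Vendor 1 gets $0$ at any other price, and the other vendors cannot influence the outcome, so this is a Nash equilibrium. In a Nash equilibrium of $G$, vendor 1 almost surely receives no side payment, so $u_1\le1-\alpha<1$.

\item Let $\alpha=0<d$. Use $B(0,1)$, and let $p_1\in\{0,1\}$ be a fair coin. The buyer gets $(1-d)/2>0$. Vendor 2 gets $1$, which is optimal given the coin, and the other vendors get $0$ at every leaf after $B(0,1)$. This is a Nash equilibrium whose utilities sum to more than $1$. In a Nash equilibrium of $G$ we have $q=0$ almost surely, so the utilities sum to at most $1$.

\item Let $\alpha=d=0$, and let $u$ be the utility vector of a Nash equilibrium of an expanded game. Every player can secure $0$, so $u\ge0$. Put $s=\sum_{j\ge2}u_j$ and $r=1-u_0-u_1$. The inequality $s\le2r$ holds at every leaf, and hence for $u$. Put $\lambda=u_0/(1-u_1)$ and $t=s/(2r)$, reading $0/0$ as $0$. Both lie in $[0,1]$.

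In $G$, let vendor 1 post $u_1$ with probability $\lambda$ and $1$ otherwise, and let the other vendors post $t$. If $p_1=u_1<1$, the buyer picks vendor 1 with $q=0$. If $p_1=1$, the buyer does so with probability $u_1$, and otherwise pays $q=t$ to a vendor $j\ge2$ drawn with probability $u_j/s$ (vendor 2 if $s=0$). A vendor who alone posts an unprescribed price is not picked.

The buyer responds optimally on the path and gets $\lambda(1-u_1)=u_0$. Vendor 1 gets $u_1$ at either prescribed price. The later vendors are reached with probability $(1-\lambda)(1-u_1)=r$ and share $2tr=s$, so vendor $j$ gets $u_j$. Any unprescribed price earns $0$. Thus $u$ is the utility vector of a Nash equilibrium of $G$. \qed
\end{enumerate}
\end{proof}
\end{document}
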